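# The Weakest Address Condition for Deciding Entailment of Symbolic Heaps with Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the size condition of Kimura and Tatsuta can be relaxed in deciding entailments of symbolic heaps with arrays and Presburger arithmetic. To an entailment and a store we attach a graph that records which array cells a succedent can read together. The entailment is *bounded* if the simple paths of these graphs have bounded length. Validity of bounded entailments is proved decidable by a new translation into Presburger arithmetic. This class properly contains both the class of Kimura and Tatsuta and that of Brotherston, Gorogiannis and Kanovich. Among conditions that leave pure parts and the cell contents of succedents unrestricted, nothing weaker is possible: every single unbounded pattern of addresses has a $\Pi^0_1$-complete validity problem. Finally, each fixed bound can be checked, but the existence of a bound is $\Sigma^0_1$-complete.

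## 1 Introduction

A memory-safety verifier based on separation logic has to discharge implications between assertions. These assertions are commonly *symbolic heaps* [2], which pair an arithmetic constraint with a description of memory. In this paper memory is described by single cells $t\mapsto u$ and by blocks $\mathrm{Arr}(t,u)$ of unspecified contents. An *entailment* states that one symbolic heap, the antecedent, implies a disjunction of others, the succedents.

Two incomparable conditions are known to make such entailments decidable. Brotherston et al. [4] forbid existential variables in the cell contents of succedents. Kimura and Tatsuta [11] forbid them in the array sizes of succedents, and conjecture that their procedure stays correct without this condition. Their journal version [12] keeps the condition and adds lists for quantifier-free entailments. Brotherston and Kanovich [5] study the complexity of pointer arithmetic, and Su et al. [16] combine it with inductive definitions.

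Related questions have been studied for first-order array logics. Bradley et al. [3] and Alberti et al. [1] give decidable quantified fragments. Undecidability of the unrestricted entailment problem is to be expected from [3] and from Horbach et al. [9]. The work closest in spirit to ours is that of Wang and Appel [17]. They decide a "tangle-free" fragment of a logic of arrays with concatenation by limiting how shifted indices interact. None of these papers characterizes the address patterns that can be combined with arbitrary Presburger constraints.

As an example, write
$$B(x,y,z)\ =\ \mathrm{Arr}(x,x+y)*x+y+1\mapsto z*\mathrm{Arr}(x+y+2,x+n)$$
for the buffer from $x$ to $x+n$ with content $z$ at offset $y+1$. The entailment
$$B(x,w,0)*\mathrm{Arr}(x',x'+n)\ \vdash\ \exists yzz'\big(z\ne z'\land B(x,y,z)*B(x',y,z')\big),\ \ \exists y\big(\mathrm{Arr}(x,x+n)*B(x',y,0)\big)\tag{E}$$
says that if the first buffer has an interior zero, then the buffers differ somewhere or the second also has one. It is valid, but it violates both known conditions.

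We introduce the *read graph* of an entailment at a store. An entailment is *$K$-bounded* if no simple path in any of its read graphs has more than $K$ vertices, and *bounded* if this holds for some $K$. We prove three results.

1. A $K$-bounded entailment is equivalent to a Presburger formula of size polynomial in $K$ and the size of the entailment. One algorithm decides all bounded entailments without being given $K$ (Theorem 1, Corollary 1). Each of the two known conditions implies boundedness, and (E) is 2-bounded.
2. Fix any pattern of addresses, leave the cell contents of the succedents free, and allow arbitrary arithmetic constraints to be added. Validity is decidable if the pattern is bounded, and $\Pi^0_1$-complete otherwise (Theorem 2). This identifies the weakest condition on addresses that gives decidability (Corollary 2). It also refutes the conjecture of [11].
3. Boundedness is $\Sigma^0_1$-complete, although $K$-boundedness is decidable (Theorem 3). Hence every effectively checkable condition on addresses that gives decidability can be weakened further (Corollary 3).

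The translation describes a game. A prover asks for the contents of $K$ cells, one after another, and must then justify a succedent from the answers. A winning strategy for the opponent is turned into a countermodel along a depth-first search forest. This use of such forests is standard for tree-depth and constraint satisfaction [6,14]. Giving a cell a content that no succedent expects is an idea of [4]. The third result adapts Hooper's recursive searches [8,10] to a tape that is stored in one integer and is only locally reliable.

Section 2 recalls the logic. Section 3 presents the decision procedure, and Section 4 proves it correct. Section 5 proves its optimality. Section 6 treats the recognition of bounded entailments, with one lemma proved in the Appendix. Section 7 lists open questions.

## 2 Separation Logic with Arrays

### 2.1 Syntax and Semantics

We use the system of [11]. Terms are built from variables and natural numbers by $+$. A *pure formula* $\Pi$ is any formula of Presburger arithmetic. *Spatial formulas* are
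$$\Sigma::=\mathrm{emp}\mid t\mapsto u\mid\mathrm{Arr}(t,u)\mid\Sigma*\Sigma .$$
We call $u$ the *content* of $t\mapsto u$.

A store $s$ maps variables to $\mathbb N$. A heap $h$ is a finite partial map from positive integers to $\mathbb N$. Under $(s,h)$:

- $\mathrm{emp}$ holds if $h$ is empty;
- $t\mapsto u$ holds if $\mathrm{Dom}(h)=\{s(t)\}$ and $h(s(t))=s(u)$;
- $\mathrm{Arr}(t,u)$ holds if $s(t)\le s(u)$ and $\mathrm{Dom}(h)=[s(t),s(u)]$;
- $\Sigma_1*\Sigma_2$ holds if $h$ is a disjoint union of heaps satisfying $\Sigma_1$ and $\Sigma_2$.

Throughout, $J$ denotes an entailment
$$\Pi\land\Sigma\ \vdash\ \{\exists\vec y_i(\Pi_i\land\Sigma_i)\}_{i\in I},$$
where $I$ is finite and the $\vec y_i$ are distinct from the free variables of $J$. Existential quantifiers in front of an antecedent can be dropped after renaming, so this form is general. We say that $J$ *holds at* $s$ if every $(s,h)$ satisfying the antecedent satisfies some succedent. It is *valid* if it holds at every store.

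### 2.2 Facts on Arithmetic and Counter Machines

We use three classical results.

**(F1)** Presburger arithmetic is decidable. Each pure formula is equivalent to a Boolean combination of linear inequalities and congruences with integer coefficients [15].

**(F2)** From a pure formula defining $X\subseteq\mathbb N^3$, one can compute finitely many triples of terms whose values, as their variables range over $\mathbb N$, form exactly $X$ [7].

**(F3)** A two-counter machine has instructions "increment", "jump if zero, otherwise decrement" and "halt". Halting from zero counters is $\Sigma^0_1$-complete [13].

### 2.3 Known Conditions for Decidability

The *size condition* [11] requires each array atom of $\Sigma_i$ to be $\mathrm{Arr}(t,t+u)$ with no variable of $\vec y_i$ in $u$. The *content condition* [4] requires that no content in $\Sigma_i$ contain a variable of $\vec y_i$.

Besides (E), the following entailments satisfy neither condition. Let $\Sigma_0$ be $\mathrm{Arr}(x,x+n)*\mathrm{Arr}(x',x'+n)$, and let $\psi$ be $\exists yzz'(B(x,y,z)*B(x',y,z'))$.

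(i) $\mathrm{Arr}(1,5)\vdash\exists yz(\mathrm{Arr}(1,1+y)*2+y\mapsto z*\mathrm{Arr}(3+y,5))$

(ii) $\Sigma_0\vdash\psi,\ \exists yy'zz'(y+y'+2=n\land B(x,y,z)*B(x',y',z'))$

(iii) $\Sigma_0\vdash\psi,\ \exists yzz'(B(x,y+1,z)*B(x',y,z'))$

Entailment (i) is given in [11] as an example beyond both procedures. In (ii), two buffers are read at equal or mirrored offsets. In (iii), they are read at equal or consecutive offsets. Our procedure decides (E), (i) and (ii), whatever pure constraints are added to them. No procedure does this for (iii), although it has the same numbers of spatial atoms as (ii).

## 3 Decision Procedure

### 3.1 Bounded Entailments

The *interval* of $t\mapsto u$ is $[t,t]$, and that of $\mathrm{Arr}(t,u)$ is $[t,u]$. We use the following pure formulas.

- $\mathrm{WF}(\Sigma')$: the intervals of $\Sigma'$ are nonempty, pairwise disjoint, and avoid $0$.
- $\mathrm{In}_{\Sigma'}(a)$: $a$ lies in an interval of $\Sigma'$.
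- $\mathrm{InArr}(a)$: $a$ lies in the interval of an array atom of the antecedent $\Sigma$.

A store $s$ is *admissible* if it satisfies $\Pi\land\mathrm{WF}(\Sigma)$. Let $A_s$ be the set of cells satisfying $\mathrm{InArr}$ under $s$. For admissible $s$, the heaps satisfying the antecedent arise by choosing the contents of $A_s$ freely. For other stores there is no such heap.

Define
$$\mathrm{Match}_i\ =\ \Pi_i\land\mathrm{WF}(\Sigma_i)\land\forall a\big(\mathrm{In}_\Sigma(a)\leftrightarrow\mathrm{In}_{\Sigma_i}(a)\big)\land\bigwedge_{t\mapsto u\text{ in }\Sigma}\ \bigwedge_{t'\mapsto u'\text{ in }\Sigma_i}(t=t'\to u=u').$$
A *match* at an admissible $s$ is a pair $(i,s')$ such that $s'$ agrees with $s$ outside $\vec y_i$ and satisfies $\mathrm{Match}_i$. The match *expects $v$ at $a$* if $a\in A_s$ and $\Sigma_i$ has an atom $t\mapsto u$ with $s'(t)=a$ and $s'(u)=v$. In that case it *reads* $a$. A heap $h$ *fulfils* the match if $h(a)=v$ whenever the match expects $v$ at $a$.

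**Definition 1.** Let $s$ be admissible. A cell $a\in A_s$ is *exposed* if, for every $v\in\mathbb N$, some match at $s$ expects $v$ at $a$. The *read graph* $G_s$ has the exposed cells as vertices. Two distinct vertices are adjacent if some match reads both.

$J$ is *$K$-bounded* if, for all admissible $s$, every simple path of $G_s$ has at most $K$ vertices. It is *bounded* if it is $K$-bounded for some $K$.

Vertices and edges are defined by pure formulas computable from $J$, with the free variables of $J$ as parameters. So "$J$ is $K$-bounded" is a Presburger sentence computable from $J$ and $K$.

**Example.** Entailment (i) is 1-bounded. In (E), each edge joins $x+j$ to $x'+j$, so (E) is 2-bounded. In (ii), each component lies in a set $\{x+j,\ x'+j,\ x+n-j,\ x'+n-j\}$, so (ii) is 4-bounded. In (iii), the path $x+1,\ x'+1,\ x+2,\ x'+2,\dots$ grows with $n$.

**Proposition 1.** (1) The content condition implies that $J$ is $0$-bounded.

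(2) The size condition implies that $J$ is $K$-bounded for $K=\sum_i2^{m_i}$, where $m_i$ is the number of atoms of $\Sigma_i$. This remains true if one array atom in each succedent is exempt from the condition.

*Proof.* Fix an admissible $s$.

(1) The matches at $s$ expect only finitely many values, so no cell is exposed.

(2) In a match of the $i$-th succedent, the size of each atom is determined by $s$. For the exempt atom this is because the sizes add up to the number of cells of the antecedent. List those cells in increasing order. The position in this list of a cell that is read is one plus the total size of the atoms lying before it. So there are at most $2^{m_i}$ such positions, and $G_s$ has at most $K$ vertices. $\Box$

### 3.2 Translation $Q_K$

Take fresh variables $a_1,v_1,\dots,a_K,v_K$ and define
$$W_K\ =\ \bigvee_{i\in I}\exists\vec y_i\Big(\mathrm{Match}_i\land\bigwedge_{t\mapsto u\text{ in }\Sigma_i}\big(\mathrm{InArr}(t)\to\bigvee_{j=1}^K(t=a_j\land u=v_j)\big)\Big),$$
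$$Q_K(J)\ =\ \big(\Pi\land\mathrm{WF}(\Sigma)\big)\to\exists a_1\forall v_1\cdots\exists a_K\forall v_K\,W_K .$$
Here $a_j$ is the $j$-th question and $v_j$ is its answer. The formula $W_K$ says that all expectations of some match occur among the answers. The size of $Q_K(J)$ is polynomial in $K$ and the size of $J$. No permutations of atoms are enumerated.

**Example.** For (E), ask for $a_1=x'+w+1$. If $v_1\ne0$, the first succedent gives $W_2$ with $y=w$, $z=0$ and $z'=v_1$. If $v_1=0$, the second gives it with $y=w$. So the translation $Q_2$ of (E) is valid.

### 3.3 Decidability

**Theorem 1 (Correctness of $Q_K$).** Let $J$ be any entailment, $K\ge0$, and $s$ a store.

(1) If $s\models Q_K(J)$, then $J$ holds at $s$.

(2) If $J$ is $K$-bounded and holds at $s$, then $s\models Q_K(J)$.

Section 4 contains the proof.

**Corollary 1 (Decidability of Bounded Entailments).** There is an algorithm that terminates on every bounded entailment and decides its validity.

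*Proof.* By (F1), test $K$-boundedness for $K=0,1,2,\dots$. At the first success, decide the universal closure of $Q_K(J)$. $\Box$

By Proposition 1, this includes the decidability of entailment under the conditions of [4] and [11].

## 4 Correctness of Decision Procedure

**Lemma 1.** Let $s,h\models\Pi\land\Sigma$. Then $(s,h)$ satisfies some succedent if and only if $h$ fulfils some match at $s$.

*Proof.* Suppose $s',h\models\Pi_i\land\Sigma_i$, where $s'$ agrees with $s$ outside $\vec y_i$. The intervals of $\Sigma$ and those of $\Sigma_i$ both partition $\mathrm{Dom}(h)$. All contents on both sides agree with $h$. So $(i,s')$ is a match fulfilled by $h$.

Conversely, let $h$ fulfil $(i,s')$. Then $s'\models\Pi_i$, and the intervals of $\Sigma_i$ partition $\mathrm{Dom}(h)$. A points-to atom of $\Sigma_i$ located in $A_s$ has the right content because $h$ fulfils the match. Any other is located at a points-to atom of $\Sigma$, and has the right content by the last conjunct of $\mathrm{Match}_i$. Hence $s',h\models\Sigma_i$. $\Box$

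**Proof of Theorem 1.** (1) Let $s,h\models\Pi\land\Sigma$. Choose $a_1,\dots,a_K$ successively as $Q_K(J)$ provides, answering with $v_j=h(a_j)$, or with $0$ if this is undefined. Then $W_K$ yields a match fulfilled by $h$, and Lemma 1 applies.

(2) Suppose $s\not\models Q_K(J)$. Then $s$ is admissible. There are functions $f_j:\mathbb N^j\to\mathbb N$ such that $W_K$ is false for all $a_1,\dots,a_K$ when $v_j=f_j(a_1,\dots,a_j)$ for each $j$.

Take a depth-first search forest of the finite graph $G_s$. Of any two adjacent vertices, one is an ancestor of the other. The branch from a root to a vertex $a$ is a simple path $a_1,\dots,a_j=a$ of $G_s$, so $j\le K$. Put
$$h(a)=f_j(a_1,\dots,a_j).$$
For a cell $a\in A_s$ that is not exposed, let $h(a)$ be a value that no match expects at $a$. Give the remaining cells of $\Sigma$ their prescribed contents. Then $s,h\models\Pi\land\Sigma$.

Suppose $h$ fulfils a match. This match reads only exposed cells. They are pairwise adjacent, so they lie on one branch $a_1,\dots,a_j$, where $j=0$ if nothing is read. Put $a_{j+1}=\dots=a_K=0$, and $v_l=f_l(a_1,\dots,a_l)$ for all $l\le K$. Then $v_l=h(a_l)$ for $l\le j$, so the match makes $W_K$ true. This is a contradiction. By Lemma 1, $J$ fails at $s$. $\Box$

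## 5 Optimality of Decision Procedure

### 5.1 Layouts and Address Classes

An entailment is a *layout* if each content in each $\Sigma_i$ is a variable of $\vec y_i$ with no other occurrence in $\Pi_i\land\Sigma_i$. Entailments (i)–(iii) are layouts. An *instance* of a layout is obtained by conjoining arbitrary pure formulas, possibly with new free variables, to $\Pi$ and to the $\Pi_i$.

In a match of a layout, the values expected at the cells read can be reset arbitrarily, and the result is again a match. In particular, every cell that is read is exposed.

For any $J$, let $J^\circ$ be the layout obtained by replacing all pure parts by $\mathrm{true}$ and all contents in succedents by fresh existential variables. Suppose that $L=J^\circ$, or that $J$ is an instance of a layout $L$. Then each match of $J$ gives a match of $L$ that reads the same cells. Hence the read graphs of $J$ are subgraphs of those of $L$, and

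$(*)$ if $L$ is $K$-bounded, so is $J$.

**Theorem 2 (Dichotomy).** Let $L$ be any layout. Validity of the instances of $L$ is decidable if $L$ is bounded, and is $\Pi^0_1$-complete otherwise.

An *address class* is a class of entailments that contains all instances of $J^\circ$ whenever it contains $J$. The size condition defines an address class. Validity is *decidable on* a class if some algorithm terminates with the right answer on all its members.

**Corollary 2 (Weakest Address Condition).** The class $\mathcal B=\{J\mid J^\circ\text{ is bounded}\}$ is the largest address class on which validity is decidable.

*Proof.* If $J'$ is an instance of $J^\circ$, then $J'^\circ$ is $J^\circ$ up to renaming and vacuous quantifiers. So $\mathcal B$ is an address class. Validity is decidable on it by $(*)$ and Corollary 1. An address class with a member outside $\mathcal B$ contains all instances of an unbounded layout, and Theorem 2 applies. $\Box$

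Corollary 2 says nothing about conditions that restrict contents or pure parts. Corollary 1 itself goes beyond $\mathcal B$, since it also covers the content condition.

### 5.2 Proof of Dichotomy

We first show that long paths can be followed by finitely many definable functions. Let $E(a,b)$ be the pure formula defining adjacency in the read graphs of $L$.

**Lemma 2.** Let $L$ be unbounded and let $d$ be a fresh variable. There are pure formulas $F_0(a,b),\dots,F_{r-1}(a,b)$, with $d$ and the free variables of $L$ as parameters, that have these properties.

(1) For each admissible $s$, each $F_j$ defines a partial function that sends vertices of $G_s$ to neighbours.

(2) For each $n$, there are an admissible $s$ and distinct $a_0,\dots,a_n$ such that each pair $(a_t,a_{t+1})$ satisfies some $F_j$.

*Proof.* By (F1), write $E$ as a Boolean combination of congruences with a common modulus $\mu\ge1$ and inequalities $\alpha a+\beta b\le\gamma$. Here $\alpha,\beta$ are integers and $\gamma$ is an affine expression in the parameters. Call an adjacent pair $(a,b)$ of $G_s$ *$n$-deep* if
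$$|\alpha a+\beta b-s(\gamma)|>(|\alpha|+|\beta|)\mu n$$
for each of these inequalities with $(\alpha,\beta)\neq(0,0)$.

*Case 1: for each $n$, some $G_s$ has an $n$-deep pair $(a,b)$.* For $0\le i,j\le n$, the pair $(a+\mu i,b+\mu j)$ gives each atom of $E$ the same truth value as $(a,b)$ does. So all these pairs are adjacent. The two progressions are disjoint because $G_s$ has no loops. By symmetry of adjacency, we may assume $a<b$. Then
$$a,\ b,\ a+\mu,\ b+\mu,\ \dots,\ a+\mu n,\ b+\mu n$$
is a simple path. With $s(d)=b-a$, its steps alternate between
$$F_0=E(a,b)\land b=a+d\qquad\text{and}\qquad F_1=E(a,b)\land b+d=a+\mu .$$

*Case 2: for some $n$, no $G_s$ has an $n$-deep pair.* Then each adjacent pair satisfies one of the equations $\alpha a+\beta b=s(\gamma)+e$ with $(\alpha,\beta)\ne(0,0)$ and $|e|\le(|\alpha|+|\beta|)\mu n$. The number of these equations is at most some $D\ge1$ independent of $s$.

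The equations with $\beta=0$ have at most $D$ solutions $a$ altogether. Call these vertices exceptional. Every other vertex has at most $D$ neighbours. A simple path with $m$ vertices contains a subpath with at least $(m-D)/(D+1)$ vertices and no exceptional vertex. Since $L$ is unbounded, such subpaths are arbitrarily long. For $j<D$, let $F_j(a,b)$ say that $b$ is the $(j+1)$-th smallest neighbour of $a$. $\Box$

**Proof of Theorem 2.** The bounded case follows from $(*)$ and Corollary 1. Validity is always in $\Pi^0_1$, since a countermodel is a finite object that can be checked by Lemma 1 and (F1).

Let $L$ be unbounded, and fix the formulas of Lemma 2. Given a two-counter machine $M$, we construct an instance $J_M$ that is invalid exactly when $M$ halts.

Let $M$ have states $0,\dots,S-1$. If after $t$ steps it has state $q$ and counters $i,j$, put $c_t=q+S\cdot2^i3^j5^t$. These codes are pairwise distinct. Call a number $c$ *running* if $c\ge S$ and $c\bmod S$ is not a halting state. A step of $M$ needs only divisibility tests, multiplications and divisions by constants. So there is a Presburger-definable function $g$ with $g(c_t)=c_{t+1}$ whenever $c_t$ is running.

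A cell with content $v$ will *carry* the code $\lfloor v/r\rfloor$ and select the function $F_{v\bmod r}$. Take a fresh variable $x_0$. Let $C(a,b,v,w)$ be the conjunction of the following pure formulas.

- (C1) If $a=x_0$, then $\lfloor v/r\rfloor=c_0$.
- (C2) For each $j<r$: if $\lfloor v/r\rfloor$ is running and $v\bmod r=j$, then
$$\exists b'F_j(a,b')\ \land\ \big(F_j(a,b)\to\lfloor w/r\rfloor=g(\lfloor v/r\rfloor)\big).$$

To obtain $J_M$, conjoin $\exists b\,E(x_0,b)$ to $\Pi$. Conjoin to each $\Pi_i$ the disjunction of
$$\mathrm{InArr}(t)\land\mathrm{InArr}(t')\land\neg C(t,t',z,z')$$
over all ordered pairs of distinct atoms $t\mapsto z$ and $t'\mapsto z'$ of $\Sigma_i$.

Any match of $L$ can be reset so that a given model of the antecedent fulfils it. Hence, by Lemma 1, $(s,h)$ is a countermodel of $J_M$ exactly when:

- it satisfies the antecedent of $L$;
- $s(x_0)$ has a neighbour in the read graph $G_s$ of $L$;
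- $C(a,b,h(a),h(b))$ holds for all adjacent $a,b$ in $G_s$.

Suppose there is a countermodel. By (C1), the cell $s(x_0)$ carries $c_0$. By (C2), a non-isolated vertex that carries a running $c_t$ has a neighbour that carries $c_{t+1}$. The heap is finite and the codes are distinct, so $M$ halts.

Conversely, let $M$ reach a halting state after $n$ steps. By Lemma 2, take $s$ and distinct $a_0,\dots,a_{n+1}$ with $F_{j_t}(a_t,a_{t+1})$ for $t\le n$. Set $s(x_0)=a_0$. Put $h(a_t)=rc_t+j_t$ for $t\le n$, and put $h(a)=0$ on the rest of $A_s$. Neither $0$ nor $c_n$ is running, so $C$ holds on all adjacent pairs. This gives a countermodel, and (F3) completes the proof. $\Box$

## 6 Undecidability of Boundedness

**Theorem 3.** Boundedness is $\Sigma^0_1$-complete. This holds even for layouts whose pure parts are $\mathrm{true}$, whose antecedent is $\mathrm{Arr}(1,x)$, and whose succedents each have two points-to atoms and three array atoms.

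**Corollary 3.** Every address class with decidable membership and decidable validity is properly contained in another such class.

*Proof.* Let $\mathcal C$ be such a class. So is its union with $\mathcal B_K=\{J\mid J^\circ\text{ is }K\text{-bounded}\}$, for each $K$. If none of these unions were larger than $\mathcal C$, Corollary 2 would give $\mathcal C=\mathcal B$. But membership in $\mathcal B$ is undecidable by Theorem 3. $\Box$

### 6.1 Turing Machines on Numbers

Let $T$ be a deterministic Turing machine with alphabet $\{0,\dots,p-1\}$. Each step reads a symbol and then writes or moves, and $T$ *stops* when no transition applies. Let $N=p^kR$ with $k\ge1$ and $p\nmid R$. The map
$$\rho(a)=p\cdot\big(a\bmod (N/p)\big)+\lfloor pa/N\rfloor$$
is a permutation of $[0,N)$, with inverse $a\mapsto\lfloor a/p\rfloor+(a\bmod p)N/p$.

We run $T$ on a number $a\in[0,N)$ instead of a tape. The scanned symbol is $a\bmod p$, and writing replaces this last base-$p$ digit. Moving right applies $\rho$, and moving left applies $\rho^{-1}$. The cell at offset $j\in\mathbb Z$ from the head is deemed to hold $\rho^j(a)\bmod p$. We call this a *pseudo-tape of order $k$*. Moves behave as on an ordinary tape, but a write may alter distant cells.

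**Lemma 3.** The following hold on a pseudo-tape of order $k$.

(1) Among any $k$ consecutive cells, writing on one changes none of the others. A series of moves and of writes on these cells that restores their contents has the same effect as its moves alone.

(2) Adding $\Delta$ modulo $p$ to a cell adds $\Delta R$ modulo $p$ to the cell $k$ places to its left.

*Proof.* Let $[w]$ be the base-$p$ value of a word $w$. For $w=w_1\cdots w_k$, $0\le m<R$ and $0\le j\le k$, put
$$\langle w,m,j\rangle=\big([w_{j+1}\cdots w_k]R+m\big)p^j+[w_1\cdots w_j].$$
For each fixed $j$, this is a bijection from the pairs $(w,m)$ onto $[0,N)$. For $j<k$, the quotient of this number by $N/p$ is $w_{j+1}$, and so $\rho\langle w,m,j\rangle=\langle w,m,j+1\rangle$.

Number the given cells $1,\dots,k$. The whole pseudo-tape is then described by one pair $(w,m)$. For $1\le j\le k$, cell $j$ holds $w_j$, and writing there changes only $w_j$ in this pair. This gives (1). Cell $0$ holds $(w_kR+m)\bmod p$, which gives (2). $\Box$

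A pure formula can require $k\ge6$, but it cannot require $N$ to be a power of $p$. So the machine of the next lemma has to detect the side effects of writing by itself.

**Lemma 4.** From a two-counter machine $M$, one can compute $p$ and $T$ with these properties.

(1) If $M$ halts, there is a number $b$ such that $T$ stops within $b$ steps from every state on every pseudo-tape of order at least $6$.

(2) If $M$ does not halt, then $T$ has runs on pseudo-tapes of order at least $6$ that pass through arbitrarily many distinct numbers.

The proof is in the Appendix.

### 6.2 Proof of Theorem 3

Boundedness is in $\Sigma^0_1$ because $K$-boundedness is decidable. For hardness, take $M$, and let the machine $T$ of Lemma 4 have states $0,\dots,S-1$.

For each positive multiple $N$ of $p^6$, define a graph $\Gamma_N$ on $[0,SN)$. Distinct vertices $q+Sa$ and $q'+Sa'$ are adjacent if one of the configurations $(q,a)$ and $(q',a')$ is the successor of the other. Adjacency is Presburger-definable with parameter $N$, because $\lfloor pa/N\rfloor$ takes only $p$ values.

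If $M$ halts, each $\Gamma_N$ is a forest of height at most $b$, so its simple paths have at most $2b+1$ vertices. Otherwise the graphs $\Gamma_N$ have arbitrarily long simple paths, since a deterministic run meets nothing new after its first repetition.

Apply (F2) to the set of all triples $(2v+1,\ 2v'+1,\ 2SN+1)$ such that $v<v'$ are adjacent in $\Gamma_N$. We get triples of terms $(t_i,t'_i,u_i)$ in variables $\vec y_i$. Let $L$ have the antecedent $\mathrm{Arr}(1,x)$ and the succedents
$$\exists\vec y_izz'\big(\mathrm{Arr}(1,t_i)*t_i+1\mapsto z*\mathrm{Arr}(t_i+2,t'_i)*t'_i+1\mapsto z'*\mathrm{Arr}(t'_i+2,u_i)\big).$$
For all values of $\vec y_i$, the five intervals are nonempty and partition $[1,u_i]$. So they form a match exactly when $u_i=x$.

If $s(x)=2SN+1$ with $N$ as above, then $G_s$ is a copy of $\Gamma_N$ without its isolated vertices, under $v\mapsto2v+2$. For other admissible stores, $G_s$ is empty. Hence $L$ is bounded if and only if $M$ halts. $\Box$

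## 7 Conclusion and Future Work

Bounded path length in read graphs makes entailment with arrays decidable, and it accounts for both earlier conditions. When contents and pure parts are unrestricted, it is also necessary.

We have not implemented the procedure. Its $2K$ alternating quantifiers may be costly, and the bound $K$ of Proposition 1(2) is exponential. By Theorem 1(1), however, small values of $K$ give sound tests for all entailments. It would be useful to find large classes of layouts for which boundedness is decidable. Another question is which unbounded layouts become decidable when the pure parts are restricted.

## Appendix: Proof of Lemma 4

As in Hooper's construction, a search across blank cells uses those cells to simulate $M$ from the beginning. We add a test, (M1) below, that detects the side effects of a pseudo-tape.

### The machine

Let $p=2^{e+1}+1$, where $e$ is fixed below. The symbols $2^0,\dots,2^e$ are *legal*. They have the following property.

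**(L)** If $p\nmid R$, then $\sigma$, $\sigma+R$ and $\sigma+2R$ modulo $p$ are not all legal.

Indeed, suppose they are $2^i,2^j,2^l$. Then $2^i+2^l\equiv2^{j+1}\pmod p$. Both sides are below $p$, so they are equal. This forces $i=j=l$, and hence $p\mid R$.

The machine consists of a routine Seek and a main loop. In the main loop, the finite control stores a direction, called *forward*, and a state of $M$. A *label* consists of these data and a place in the main loop where Seek is called. It determines the direction of that call, which we call the direction of the label.

The number of labels does not depend on $p$. So we can choose $e$ to have distinct legal symbols for the blank, for a mark $\bullet$, and for each label. Illegal symbols count as nonblank.

Seek with label $c$ works in the direction of $c$.

- **(S1)** Move one cell. If its symbol is illegal, stop. If it is legal and nonblank, resume the main loop at $c$.
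- **(S2)** If one of the next three cells is nonblank, go to (S1). Otherwise write $c$ on the current cell and $\bullet$ on those three cells. From the last of them, enter (M1) with the initial state of $M$ and with the direction of $c$ as forward.

The main loop is meant to work on a *frame*. This consists of four nonblank cells, markers $0,1,2,3$ in forward order, separated only by blanks. Its *width* is its number of cells, including both ends. The numbers of blanks in its first two gaps represent the counters.

Each place in the loop has a fixed *index* $i$, the marker on which the head is supposed to be. The head travels to marker $i\pm1$ only by calling Seek. To *shift* the current marker to an adjacent cell means to stop if that cell is nonblank, and otherwise to erase the current cell, move there and write $\bullet$. After looking at nearby cells, or adding to one, the head comes back.

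- **(M1)** Go to the rightmost marker, which is $3$ if forward is right and $0$ otherwise. Make three passes, with $\Delta=1,1,-2$. In each pass, call Seek three times to the left, stop if one of the two cells left of the head is illegal, call Seek three times to the right, and add $\Delta$ modulo $p$ to the cell right of the head.
- **(M2)** Go to marker 3. If the next cell forward is nonblank, go to (M4). Otherwise shift marker 3 forward.
- **(M3)** Execute one instruction of $M$, go to marker 3, and go to (M1). The instruction "halt" stops $T$. A zero test looks at the cell behind marker 1 or 2. The second counter is changed by shifting marker 2. The first is incremented by shifting markers 2 and then 1 forward, and decremented by shifting markers 1 and then 2 backward.
- **(M4)** Three times, erase the current cell and call Seek backward. Then stop, unless the current cell holds a label $c$ whose direction is the present forward direction. Erase that cell and go to (S1) with label $c$.

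A *round* is an execution of (M1)–(M3). A *search* is an execution starting at (S1). Its *target* is the nearest nonblank cell beyond the head in its direction. Its *level* is the distance to the target, or $\infty$ if there is none. A search with label $c$ *succeeds* if it has the same effect as moving the head to the target and resuming at $c$.

### Proof of Lemma 4 (1)

Let "halt" be the $H$-th instruction that $M$ executes. Consider a pseudo-tape of order $k\ge6$, and put $n=\min(k-2,H+4)\ge4$. Below, "bounded" means bounded in terms of $M$ alone.

**Claim A.** Suppose the three passes of (M1) start on a nonblank cell $x$ and are completed, with all their searches succeeding. Then together they have no effect. Moreover, the interval from the third nonblank cell left of $x$ to $x$ has at most $k-3$ cells.

*Proof.* Each pass returns to $x$. So all three additions are made at $x+1$, and they cancel by Lemma 3(1).

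Put $z=x+1-k$, and suppose the interval has at least $k-2$ cells. Then fewer than three nonblank cells lie strictly between $z+2$ and $x$. The additions do not affect the cells in this range. So in every pass the head reaches $z+2$ or goes further left.

Thus, in every pass, $z$ is blank, or is the target of a successful search, or is one of the two cells inspected. Its symbol is therefore legal each time. By Lemma 3(2), these three symbols are $\sigma,\sigma+R,\sigma+2R$ modulo $p$, contrary to (L). $\Box$

**Claim B.** Within a bounded number of steps, every search either stops $T$ or succeeds. It succeeds only if its level $\ell$ is at most $n$.

*Proof.* We use induction on $\min(\ell,n+1)$. If $\ell\le4$, the search just walks to its target.

Let $\ell\ge5$. Number the cells in the direction of the search, with the starting cell as $0$. A frame is built on cells $1,\dots,4$. While its width is at most $n$, its own loop writes only on cells $0,\dots,n+1$, and these are at most $k$ consecutive cells. The searches it calls have levels below $\min(\ell,n)$, so the induction hypothesis applies to them.

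By Lemma 3(1), the frame therefore evolves as on an ordinary tape unless $T$ stops. Round $j$ makes the test at width $j+3$, widens the frame to $j+4$, and executes the $j$-th instruction of $M$. If the width reaches $n$, then $T$ stops before any further widening. This happens by "halt" if $n=H+4$, and by Claim A if $n=k-2$.

If $\ell>n$, then cells $1,\dots,n$ were blank, so $T$ stops. If $\ell\le n$ and $T$ does not stop earlier, then (M4) is entered at width $\ell-1$. It erases the frame, so by Lemma 3(1) the total effect so far is a move to cell $1$. A search with the same label and level $\ell-1$ follows, and the induction hypothesis applies to it.

There are at most $n$ rounds, each with a bounded number of searches. The induction has depth at most $n+1\le H+5$. So the number of steps is bounded. $\Box$

Now consider any run. Every cycle in the control of $T$ passes through (S1). So the run stops or starts a search within a bounded number of steps. From then on, Claim B lets us treat each outermost search as a single action. The other actions are looks, shifts, additions and erasures.

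After this first search, the run splits into *episodes*. An episode executes the main loop until (M4) goes to (S1). We call the search started there the *exit search*, and its return begins the next episode. The frames met in episodes need not have been built by (S2). It remains to bound the length and the number of episodes.

Between two actions of an episode, with current index $i$, define two cells.

- The *rear end* is the $i$-th nonblank cell behind the head, or the head cell if $i=0$.
- In (M1)–(M3), the *front end* is the $(3-i)$-th nonblank cell ahead of the head, or the head cell if $i=3$. In (M4), it is the first nonblank cell ahead of the head.

Let $\lambda$ be the minimum of $k-1$ and the distance between the two ends. The distance is $\infty$ if an end does not exist.

**Claim C.** Within an episode, $\lambda$ never decreases. The shift in (M2) increases it if $\lambda<k-1$.

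*Proof.* First consider the effect of one action on an ordinary tape. In (M1)–(M3), the head is on a nonblank cell between actions. So searches, and shifts of markers 1 and 2, preserve both ends. The addition in (M1) is made outside the ends. The shift in (M2), and the entry into (M4), move the front end forward. In (M4), an erasure and the backward search after it preserve both ends.

On a pseudo-tape, a successful search acts as a sequence of moves. Any other action writes only within distance 1 of the final head position. By Lemma 3(1), the cells within distance $k-2$ of that position end up as they would on an ordinary tape. These cells determine $\lambda$. $\Box$

After a complete execution of (M1), we have $\lambda<k-1$ by Claim A and $\lambda\le3n$ by Claim B. By Claim C, each further round increases $\lambda$. So each episode has bounded length.

Finally, let an exit search of level $\ell$ succeed, so that $\ell\le n\le k-2$. It started on a cell that had just been erased. On its return there are therefore at least $\ell$ consecutive blanks next to the head, on the side from which it came.

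If its label belongs to a forward call, then $i\ge1$ and these blanks are behind the head. If its label belongs to a backward call, then $i\le2$ and they are ahead of the head. In both cases the new episode begins with $\lambda\ge\ell+1$.

At the end of that episode, the distance between the ends is the level of the next exit search. By Claim C, this level exceeds $\ell$. Hence at most $n$ exit searches succeed, and the whole run has bounded length. $\Box$

### Proof of Lemma 4 (2)

Suppose $M$ does not halt, and run $T$ on an ordinary tape. We claim that a search of finite level succeeds if all cells from its start to its target, and the two cells left of this interval, are legal.

We use induction on the level. A frame built by the search lies strictly inside the interval. The only cell that its loop can make illegal is just right of the frame, and this cell is restored by the end of (M1). So the searches called by the loop satisfy the hypothesis, and its tests are completed. No shift is blocked: (M2) leaves a blank behind marker 3 before each instruction, and only nonzero counters are decremented. When the frame reaches the target, (M4) erases it and finds the label written by (S2). The search that follows has a smaller level and satisfies the hypothesis. This proves the claim.

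It follows that a rightward search on an entirely blank tape builds a frame that grows forever. Any finite part of this run stays within $k$ consecutive cells for some $k\ge6$. By Lemma 3(1), it is reproduced on a pseudo-tape of order $k$ in which those cells are blank.

At the beginnings of successive rounds of this frame, the third nonblank cell left of the head lies at different distances. This distance is determined by the current number, so these numbers are pairwise distinct. $\Box$
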